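# The price of satisfying every constraint in private linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A private linear programming solver that may never violate a constraint must leave a safety margin. We determine the worst-case cost of this margin. We assume that only the right-hand side of the $m$ constraints is private, that some point is feasible for every database, and that one person moves the right-hand side by at most $\Delta$ in $\ell_\infty$ and $k\Delta$ in $\ell_1$. Let $L=\ln\frac{e^\epsilon-1}{\delta}$. For $\epsilon\le1$ and $\delta/\epsilon$ below an absolute constant, the optimal expected loss, normalized by $\Delta$ and the program's $\ell_p$ conditioning, has order

$$\frac1\epsilon\left(\sqrt{kL}+L\ln\Big(2+k\min\Big\{1,\frac{\ln(m/k)}{L}\Big\}\Big)\right).$$

For fixed $k$, $\epsilon$ and $p<\infty$, with $\delta\to0$ and $m\ge1/\delta$, it equals $(C_k+o(1))L/\epsilon$, where $C_k=\inf_{\theta>0}(1+k/\theta)\ln(1+\theta)$ grows like $\ln k$. In this limit, truncated Laplace noise with basic composition is optimal exactly when $k\le2$. The lower bounds hold for all mechanisms, with no limit on database size.

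## 1 Introduction

Linear programs (LPs) are used to allocate resources whose supply or demand is computed from personal records. A published allocation can then disclose those records, which is what *differential privacy* (DP) [6] is designed to prevent.

Consider a hospital ordering $m$ drugs, with one constraint per drug saying that the order covers the patients who need it. The formulary is long, but each patient takes at most $k$ drugs. A private order that never leaves a patient short has to include surplus stock. We would like to know how much, as a function of $m$ and $k$.

Hsu et al. [11] solve private LPs while permitting violations. Muñoz, Syed, Vassilvitskii and Vitercik [12] eliminate violations by subtracting shifted, truncated Laplace noise from every constraint and composing over the constraints. Their later paper [13] calibrates the noise to the $\ell_1$ sensitivity, and proves optimality in terms of that parameter up to a factor of $O(\ln m)$. Benvenuti et al. [1] extend the approach to private constraint matrices. For one count, truncated and one-sided noise are well understood [3, 7, 8]. In the hospital example, however, Laplace noise leads to a surplus per drug that is linear in $k$. This raises the question we study: how much of that surplus is forced on every mechanism?

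**Our contributions.** We consider programs

$$\max_{\boldsymbol x\in\mathbb R^n}\{\boldsymbol c^\top\boldsymbol x:\mathbf A\boldsymbol x\le\boldsymbol b(D)\}\tag{1}$$

with $m$ constraints, under the assumptions in the abstract. Throughout,

$$L=\ln\frac{e^\epsilon-1}{\delta},\qquad T=\sqrt{kL}+L\ln\Big(2+k\min\Big\{1,\frac{\ln(m/k)}L\Big\}\Big),\qquad C_k=\inf_{\theta>0}\Big(1+\frac k\theta\Big)\ln(1+\theta).$$

We call the best coefficient in a loss guarantee of the form used in [12] the *price of feasibility* (Section 2). Theorem 4.3 determines it in two senses.

- For $\epsilon\le1$ and $L$ above an absolute constant, the price is $\Theta(T/\epsilon)$ for all $1\le k\le m$. Thus constraints that a person does not touch still raise the price. When $k\approx L$, it has order $L/\epsilon$ for $m=k$, but order $L\ln L/\epsilon$ for $m\ge1/\delta$. The case $k=1$ closes the $\ln m$ gap of [13] in this range of $\epsilon$ and $\delta$.
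- For fixed $k$, $\epsilon$ and $p<\infty$, with $\delta\to0$ and $m\ge1/\delta$, the price is $(C_k+o(1))L/\epsilon$. Composing the mechanism of [12] over $k$ constraints gives $k$ in place of $C_k$.

The term $\sqrt{kL}$ is known from query release, through the lower bound of Steinke and Ullman [14] and the mechanisms of [4, 9]. The closest work is that of Dagan and Kur [4]. Their independent bounded noise achieves radius $O(\sqrt{k\ln(1/\delta)}/\epsilon)$ when $\ln(1/\delta)$ is at most $k/\ln^2k$, up to $\ln\ln k$ factors. They also show that i.i.d. noise cannot achieve this radius much beyond that range. Harrison and Manurangsi [10] optimize bounded additive noise under approximate Rényi DP. What is new here is the second term of $T$ and the constant $C_k$, each with a matching mechanism and a lower bound against arbitrary mechanisms.

## 2 Differential privacy and problem definition

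Two finite databases are *neighbors*, written $D\sim D'$, if one is obtained from the other by adding a record. A mechanism $\boldsymbol x(\cdot)$ is $(\epsilon,\delta)$-DP if $\Pr[\boldsymbol x(D)\in V]\le e^\epsilon\Pr[\boldsymbol x(D')\in V]+\delta$ for all $D\sim D'$ and Borel sets $V$. Iterating this inequality shows that for databases $r$ steps apart,

$$\Pr[\boldsymbol x(D)\in V]\le e^{\epsilon r}\left(\Pr[\boldsymbol x(D')\in V]+e^{-L}\right).\tag{2}$$

Fix an integer $1\le k\le m$.

**Assumption 2.1.** *The LP (1) is bounded, and some point is feasible for every database. For all $D\sim D'$, we have $\|\boldsymbol b(D)-\boldsymbol b(D')\|_\infty\le\Delta$ and $\|\boldsymbol b(D)-\boldsymbol b(D')\|_1\le k\Delta$.*

The setting of [12] is $k=m$, and that of [13] is $k=1$. The sensitivity condition holds whenever a person changes at most $k$ constraints, each by at most $\Delta$.

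Let $\mathrm{OPT}(\boldsymbol b)$ be the optimal value with right-hand side $\boldsymbol b$. A mechanism is *feasible* if $\mathbf A\boldsymbol x(D)\le\boldsymbol b(D)$ with probability 1 for every $D$. Its *loss* is $\mathrm{OPT}(\boldsymbol b(D))-\boldsymbol c^\top\boldsymbol x(D)$. Let $\kappa_p$ be the $\ell_p$ Lipschitz constant of $\mathrm{OPT}$ on the right-hand sides for which the LP is feasible.

The *price of feasibility* $P_p(m,k,\epsilon,\delta)$ is the infimum of all $K$ such that every instance satisfying Assumption 2.1 has a feasible $(\epsilon,\delta)$-DP mechanism with

$$\sup_D\mathbb E[\text{loss}]\le K\,\Delta\,\kappa_p\,m^{1/p}.$$

The guarantee in [12] has this form, with $\kappa_p$ replaced by its upper bound $\|\boldsymbol c\|_{\nu^*}\gamma_{p,\nu}(\mathbf A)$ in terms of the LP's condition number. The two quantities coincide on our hard instance when $\nu$ is the $\ell_1$ norm.

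## 3 Box-constrained linear programs

All our lower bounds use one instance. A record names a nonempty set $z\subseteq[m]$ with $|z|\le k$, and there are infinitely many possible records for each $z$. Let $b(D)_i$ count the records whose set contains $i$, and consider

$$\max_{\boldsymbol x\in\mathbb R^m}\{\boldsymbol 1^\top\boldsymbol x:\boldsymbol x\le\boldsymbol b(D)\}.\tag{3}$$

Assumption 2.1 holds with $\Delta=1$, and $\kappa_pm^{1/p}=m$ for every $p$.

One might hope to correlate the margins so that protecting $k$ constraints costs little more than protecting one. This works when $m$ is small. When $m$ is large, an observer can use the untouched constraints as a reference sample, and test whether one person's constraints all lie unusually far into its tail. This is in the spirit of finite de Finetti theorems [5], although we argue directly with ranks.

First, a standard averaging argument replaces the mechanism by a single distribution of margins. The proofs omitted from this section are in Appendix A.

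**Fact 3.1.** *Suppose a feasible $(\epsilon,\delta)$-DP mechanism for (3) has $\sup_D\mathbb E[\text{loss}]<m\mu$. Then there is an exchangeable random vector $\boldsymbol\eta\in[0,\infty)^m$, with almost surely distinct coordinates and $\mathbb E\eta_1\le\mu$, such that*

$$\Pr[\boldsymbol\eta\in V]\le e^{\epsilon r}\left(\Pr[\boldsymbol\eta+r\boldsymbol 1_z\in V]+2e^{-L}\right)\tag{4}$$

*for all Borel sets $V$, integers $r\ge1$, and $z\subseteq[m]$ with $|z|\le k$.*

Let $\eta_{(1)}<\dots<\eta_{(m)}$ be the sorted coordinates. A *level* is an integer $a$ with $1\le a\le\ln\frac m{2k}$. For a level $a$, set $Q_a=\eta_{(\lfloor me^{-a}\rfloor)}$. These quantiles are nonnegative and nonincreasing in $a$. At least a $1-e^{-a}$ fraction of the coordinates exceed $Q_a$, so

$$\mu\ge(1-e^{-a})\,\mathbb EQ_a.\tag{5}$$

The key lemma says that privacy keeps the quantiles apart.

**Lemma 3.2.** *Let $1\le j\le k$, let $a_1,a_1',\dots,a_j,a_j'$ be levels, and let $r\ge1$ be an integer. Then*

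$$\Pr\left[Q_{a_i}-Q_{a_i'}\le r\text{ for all }i\le j\right]\le8^je^{\epsilon r}\left(e^{-\sum_i(a_i'-a_i)}+e^{\sum_ia_i-L}\right).$$

*Proof.* Call the event $E$. Put $\alpha_i=\lfloor me^{-a_i}\rfloor$ and $\alpha_i'=\lfloor me^{-a_i'}\rfloor$. These numbers lie in $[2j,m/2]$, so $j\le m/4$. Let $y_\alpha(\boldsymbol x)$ be the $\alpha$-th smallest of $x_{j+1},\dots,x_m$. Then $\eta_{(\alpha)}\le y_\alpha(\boldsymbol\eta)\le\eta_{(\alpha+j)}$. Define

$$V=\{\boldsymbol x:x_i\le y_{\alpha_i'}(\boldsymbol x)+r\text{ for all }i\le j\}.$$

By exchangeability, the ranks of the coordinates of $\boldsymbol\eta$ form a uniform permutation that is independent of the sorted values, and hence of $E$. If $E$ holds and $\eta_i$ has rank at most $\alpha_i$ for every $i\le j$, then $\boldsymbol\eta\in V$. Therefore

$$\Pr[\boldsymbol\eta\in V]\ge\Pr[E]\prod_i\frac{\alpha_i-j}m\ge\Pr[E]\,4^{-j}e^{-\sum_ia_i}.$$

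If $\boldsymbol\eta+r\boldsymbol 1_{[j]}\in V$, then $\eta_i$ has rank at most $\alpha_i'+j$ for every $i\le j$. Therefore

$$\Pr[\boldsymbol\eta+r\boldsymbol 1_{[j]}\in V]\le\prod_i\frac{\alpha_i'+j}{m-j}\le2^je^{-\sum_ia_i'}.$$

Substituting both bounds into (4) proves the lemma. □

**Theorem 3.3.** *There are absolute constants $c_0,L_0>0$ such that for $1\le k\le m$, $0<\epsilon\le1$ and $L\ge L_0$, every feasible $(\epsilon,\delta)$-DP mechanism for (3) has $\sup_D\mathbb E[\text{loss}]\ge c_0mT/\epsilon$.*

*Proof sketch.* Apply Lemma 3.2 to about $L/(2a)$ copies of the pair of levels $(a,2a)$. This gives $\mathbb E[Q_a-Q_{2a}]=\Omega(L/\epsilon)$ for $a$ between roughly $1+L/k$ and $\min\{L,\ln(m/k)\}$. Summing over powers of two produces the logarithm in $T$. A correlation test supplies the term $\sqrt{kL}$. □

Using unequal levels gives the exact constant.

**Theorem 3.4.** *Fix $k\ge1$ and $\epsilon>0$. As $\delta\to0$, uniformly over $m\ge1/\delta$, every feasible $(\epsilon,\delta)$-DP mechanism for (3) has $\sup_D\mathbb E[\text{loss}]\ge(C_k-o(1))\,mL/\epsilon$.*

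*Proof sketch.* Let $\epsilon w(u)$ be the rate at which the empirical tail of the margins decays at level $uL$. The typical margin is at least about $\frac L\epsilon\int_0^1du/w(u)$. Lemma 3.2 forces $\sum_{i\le k}w(u_i)\le1+o(1)$ whenever $\sum_{i\le k}u_i\le1-o(1)$. We minimize the integral under this packing condition using a coupling theorem of Wang and Wang [15]. □

## 4 General linear programs

We now match both lower bounds on every LP. We keep the template of [12] and change only the noise. Let $\boldsymbol X$ have a density supported in $[-R,R]^m$, let $b_i^*=\inf_Db(D)_i$, and set

$$\bar b_i=\max\Big\{b(D)_i-\frac\Delta\epsilon(R+X_i),\ b_i^*\Big\}.$$

The mechanism releases an optimal solution for the right-hand side $\bar{\boldsymbol b}$, chosen by a fixed rule.

For a Lipschitz probability density $F$, define

$$\beta(F,\boldsymbol v)=\int\left(|\partial_{\boldsymbol v}F|-F\right)_+.$$

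Call $F$ *admissible* if $\beta(F,\boldsymbol v)\le e^{-L}$ for every $\boldsymbol v\in\{-1,0,1\}^m$ with exactly $k$ nonzero entries.

**Lemma 4.1.** *Under Assumption 2.1, if $\boldsymbol X$ has an admissible density, then the mechanism is feasible and $(\epsilon,\delta)$-DP. Its loss is at most $\frac\Delta\epsilon\kappa_p\|R\boldsymbol 1+\boldsymbol X\|_p$.*

*Proof.* We have $\boldsymbol b^*\le\bar{\boldsymbol b}\le\boldsymbol b(D)$. A point that is feasible for all databases satisfies $\mathbf A\boldsymbol x\le\boldsymbol b^*$. So the perturbed LP has a solution, and that solution is feasible for (1). The loss bound follows from the definition of $\kappa_p$.

The function $\beta(F,\cdot)$ is convex, and the vectors in the definition of admissibility are the vertices of the polytope $\{\|\boldsymbol v\|_\infty\le1,\ \|\boldsymbol v\|_1\le k\}$. Hence $\beta(F,\boldsymbol v)\le e^{-L}$ for $\boldsymbol v=\pm(\boldsymbol b(D)-\boldsymbol b(D'))/\Delta$ whenever $D\sim D'$. Differentiating $t\mapsto e^{\epsilon-t}F(\boldsymbol x-t\boldsymbol v)$ gives, for almost every $\boldsymbol x$,

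$$F(\boldsymbol x-\epsilon\boldsymbol v)-e^\epsilon F(\boldsymbol x)\le\int_0^\epsilon e^{\epsilon-t}\left(|\partial_{\boldsymbol v}F|-F\right)_+(\boldsymbol x-t\boldsymbol v)\,dt.$$

Integrating over any Borel set $V$ yields

$$\Pr[\boldsymbol X+\epsilon\boldsymbol v\in V]-e^\epsilon\Pr[\boldsymbol X\in V]\le(e^\epsilon-1)e^{-L}=\delta.$$

Thus $\boldsymbol b(D)-\frac\Delta\epsilon(R\boldsymbol 1+\boldsymbol X)$ is $(\epsilon,\delta)$-DP, and the rest is post-processing. □

Our densities have Gompertz-type tails: the slope of the log-density grows linearly with its depth below the mode. Steep slopes are affordable far out because few of one person's $k$ coordinates can be there at once. Doubly exponential densities of a different shape appear in [4]. The next proposition is proved in Appendix B.

**Proposition 4.2.**

*(a) For all $1\le k\le m$ and $L\ge1$, there is an admissible density with $R=O(T)$.*

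*(b) Fix $k$, $\theta>0$ and $p<\infty$. For large $L$ there is a density on $\mathbb R$ whose $m$-fold product is admissible for every $m\ge k$, with $R=\left((1+k/\theta)\ln(1+\theta)+o(1)\right)L$ and $(\mathbb E|X_1|^p)^{1/p}=o(L)$.*

**Theorem 4.3.**

*(a) For $p\in[1,\infty]$, $1\le k\le m$, $0<\epsilon\le1$ and $L\ge L_0$, we have $P_p(m,k,\epsilon,\delta)=\Theta(T/\epsilon)$, with absolute constants. The upper bound on the loss holds with probability 1.*

*(b) Fix $k$, $\epsilon>0$ and $p\in[1,\infty)$. As $\delta\to0$, uniformly over $m\ge1/\delta$, we have $P_p(m,k,\epsilon,\delta)=(C_k+o(1))L/\epsilon$. The upper bound holds for all $m\ge k$.*

*Proof.* The lower bounds are Theorems 3.3 and 3.4. For the upper bounds, combine Lemma 4.1 with Proposition 4.2. In (a), use $\|R\boldsymbol 1+\boldsymbol X\|_p\le2Rm^{1/p}$. In (b), use $\mathbb E\|R\boldsymbol 1+\boldsymbol X\|_p\le m^{1/p}\left(R+(\mathbb E|X_1|^p)^{1/p}\right)$ and take the infimum over $\theta$. □

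## 5 Comparison with standard noise

Suppose each person changes at most $k$ constraints. Running the mechanism of [12] with budget $(\epsilon/k,\delta/k)$ per constraint shifts each constraint by $(k+o(1))\Delta L/\epsilon$. Gaussian noise with the usual calibration has standard deviation about $\sqrt{2kL}\,\Delta/\epsilon$, and is cut off at about $\sqrt{2L}$ standard deviations. The table lists the resulting coefficients of $\Delta L/\epsilon$. They are limits as $\delta\to0$, not measurements at a particular $\delta$.

| $k$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Truncated Laplace, $k$ | 1 | 2 | 3 | 10 | 100 |
| Truncated Gaussian, $2\sqrt k$ | 2 | 2.83 | 3.46 | 6.32 | 20 |
| Optimum for $m\ge1/\delta$, $C_k$ | 1 | 2 | 2.75 | 4.56 | 7.46 |

Near $\theta=0$ we have $(1+k/\theta)\ln(1+\theta)=k+(1-k/2)\theta+O(\theta^2)$. So $C_k\le k$, and the inequality is strict for $k\ge3$. The bound $\ln(1+\theta)\ge2\theta/(2+\theta)$ gives $C_1=1$ and $C_2=2$. Concavity of the logarithm gives $C_k\ge\ln(1+k)$, and the choice $\theta=k\ln k$ then shows that $C_k\sim\ln k$.

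For i.i.d. noise, the condition on $m$ is unnecessary. Nonnegative i.i.d. noise that protects $k$ constraints of unit sensitivity also protects instance (3) for every $m$. By Theorem 3.4, its mean is at least $(C_k-o(1))L/\epsilon$.

## 6 Conclusion

Under Assumption 2.1, we determined the worst-case price of feasibility up to absolute constants for $\epsilon\le1$ and small $\delta/\epsilon$. We found its leading constant for fixed $k$, $\epsilon$ and $p<\infty$ when $\delta\to0$ and $m\ge1/\delta$. We leave open the leading constant when $m=\delta^{-\alpha}$ with $0<\alpha<1$. Our hard databases are very large, so it would also be useful to know the price when the number of records is limited.

## A Omitted proofs from Section 3 about box-constrained LPs

*Proof of Fact 3.1.* Let $N=\lceil e^L/\epsilon\rceil$. For each nonempty $z$ with $|z|\le k$, draw $N_z$ independently and uniformly from $\{0,\dots,N-1\}$. Let $D$ contain the first $N_z$ records naming $z$, for every $z$. Set $\boldsymbol\eta=\boldsymbol b(D)-\boldsymbol x(D)$. This vector is nonnegative, and its expected coordinate sum is less than $m\mu$.

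Inequality (4) is trivial for empty $z$, so fix a nonempty $z$. We have $\Pr[N_z<r]\le r/N\le e^{\epsilon r}e^{-L}$. When $N_z\ge r$, let $D'$ be $D$ without its last $r$ records naming $z$. Then $\boldsymbol b(D)=\boldsymbol b(D')+r\boldsymbol 1_z$, so for each such $D$, inequality (2) gives

$$\Pr[\boldsymbol b(D)-\boldsymbol x(D)\in V]\le e^{\epsilon r}\left(\Pr[\boldsymbol b(D')-\boldsymbol x(D')+r\boldsymbol 1_z\in V]+e^{-L}\right).$$

The map $D\mapsto D'$ is injective, and $D$ and $D'$ are equally likely. Averaging over $D$ therefore gives (4).

The family of inequalities (4) is preserved by permuting coordinates, by adding a fixed vector, and by taking mixtures. So we may permute the coordinates uniformly at random and add i.i.d. uniform noise from an interval $[0,\tau]$. This makes the vector exchangeable with distinct coordinates, and $\mathbb E\eta_1\le\mu$ for small $\tau$. □

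In the next two theorem proofs, $\mu$ and $\boldsymbol\eta$ are as in Fact 3.1, and it suffices to bound $\mu$ from below.

*Proof of Theorem 3.3.* Take $L_0$ large, and let $r=\lfloor L/(8\epsilon)\rfloor\ge L/(16\epsilon)$.

*Step 1: $\mu\ge r/2$.* This is the one-dimensional argument of [13]. Apply (4) with $V=\{x_1<r\}$ and $z=\{1\}$. Since $\eta_1\ge0$, we get $\Pr[\eta_1<r]\le2e^{-7L/8}\le1/2$.

*Step 2: $\mu=\Omega(r\sqrt{k/L})$.* We use a correlation test in the style of [14]. By Step 1 we may assume $k\ge L$. Let $H=32\mu$ and $g(x)=\min\{x,H\}$. Draw uniform signs $\xi_1,\dots,\xi_k$ independently of $\boldsymbol\eta$, and set

$$z=\{i:\xi_i=1\},\qquad Y=\sum_{i\le k}\xi_ig(\eta_i),\qquad V_\xi=\Big\{\boldsymbol x:\sum_{i\le k}\xi_i\,g\big(x_i-r\mathbf 1_{\{i\in z\}}\big)\le-\frac{rk}8\Big\}.$$

By Hoeffding's inequality,

$$\Pr[\boldsymbol\eta+r\boldsymbol 1_z\in V_\xi]=\Pr[Y\le-rk/8]\le e^{-r^2k/(128H^2)}.$$

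At $\boldsymbol x=\boldsymbol\eta$, the sum defining $V_\xi$ is at most $Y-r\,|\{i\in z:\eta_i\le H\}|$. So $\boldsymbol\eta\in V_\xi$ whenever the following three events occur.

- $Y\le0$. This has probability at least $1/2$ by symmetry.
- $|z|\ge3k/8$. This fails with probability at most $e^{-k/32}\le1/8$.
- At most $k/4$ of $\eta_1,\dots,\eta_k$ exceed $H$. This fails with probability at most $1/8$, by two applications of Markov's inequality.

Averaging (4) over the signs gives

$$\tfrac14\le e^{L/8}\left(e^{-r^2k/(128H^2)}+2e^{-L}\right).$$

For large $L_0$ this forces $r^2k/(128H^2)\le L$, which is the claim.

*Step 3: the logarithmic term.* Let $\ell=\min\{L,\ln(m/k)\}$, and let $J$ be the number of powers of two in $[20+L/k,\ \ell/4]$. If $a$ is one of them, then $\ell\ge80$, so $a$ and $2a$ are levels. The integer $j=\lfloor L/(2a)\rfloor$ satisfies

$$1\le j\le k,\qquad L/4\le ja\le L/2,\qquad 8^j\le8^{L/40}\le e^{L/16}.$$

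Lemma 3.2, with all $a_i=a$ and $a_i'=2a$, gives

$$\Pr[Q_a-Q_{2a}\le r]\le e^{3L/16}\cdot2e^{-L/4}\le\tfrac12.$$

Hence $\mathbb E[Q_a-Q_{2a}]\ge r/2$. These gaps telescope, so (5) yields $\mu\ge Jr/4$. This also holds trivially when $J=0$.

By the definition of $J$, we have $\ell/4\le2^{J+1}(20+L/k)$, that is, $k\ell/L\le2^J(8+160k/L)$. Since $\ln(1+x)\le\sqrt x$, it follows that

$$\frac TL=\sqrt{k/L}+\ln(2+k\ell/L)=O\left(1+\sqrt{k/L}+J\right).$$

The three steps together give $\mu=\Omega(rT/L)=\Omega(T/\epsilon)$. □

For Theorem 3.4 we use the following case of the complete mixability theorem.

**Theorem A.1** (Wang and Wang [15]). *Let $k\ge2$, and let $q$ be a nonincreasing probability density on $[0,1]$ with mean $1/k$. Then there are random variables $U_1,\dots,U_k$, each with density $q$, such that $U_1+\dots+U_k=1$ almost surely.*

**Lemma A.2.** *Let $w:[0,1]\to(0,\infty)$ be measurable, with $\sum_{i\le k}w(u_i)\le1$ whenever $\sum_{i\le k}u_i\le1$. Then $\int_0^1du/w(u)\ge C_k$.*

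*Proof.* If $k=1$, then $w\le1$. If $k=2$, then $w(u)+w(1-u)\le1$. In both cases $\int w\le1/k$, so $\int1/w\ge k\ge C_k$.

For $k\ge3$, consider the decreasing densities $q(u)=(1+\theta)/(1+\theta u)^2$ on $[0,1]$. They satisfy

$$1+\theta\int_0^1uq(u)\,du=\frac{(1+\theta)\ln(1+\theta)}\theta.$$

The mean of $q$ is continuous in $\theta$, and tends to $1/2$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. Choose $\theta$ so that it equals $1/k$. Theorem A.1 and the hypothesis give $k\int wq\le1$. By Cauchy–Schwarz and the identity above,

$$\int\frac1w\ge\frac{\left(\int\sqrt q\right)^2}{\int wq}\ge\frac{k(1+\theta)\ln^2(1+\theta)}{\theta^2}=k\Big(1+\frac\theta k\Big)\frac{\ln(1+\theta)}\theta\ge C_k.\qquad\square$$

*Proof of Theorem 3.4.* Here $k$ and $\epsilon$ are fixed and $L\to\infty$. Set

$$r=\lceil\sqrt L\rceil,\qquad B=\epsilon r+(2k+1)\ln L,\qquad a_0=\lceil\ln L\rceil,\qquad M=\lfloor L-3B\rfloor.$$

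Since $m\ge1/\delta$, we have $\ln\frac m{2k}\ge L-O(1)$. So for large $L$, every integer in $[1,L-B+1]$ is a level. We use only these levels. Because $ka_0\le B$, we have $ka_0+M\le L-B$ and $a_0+M+\lceil B\rceil\le L-B+1$.

Call a choice of levels $(a_i,a_i')_{i\le k}$ *forbidden* if $\sum_ia_i\le L-B$ and $\sum_i(a_i'-a_i)\ge B$. By Lemma 3.2, a forbidden choice has all its gaps $Q_{a_i}-Q_{a_i'}$ at most $r$ with probability at most $2\cdot8^kL^{-2k-1}$. There are at most $L^{2k}$ choices. So with probability $1-O(1/L)$, every forbidden choice has a gap larger than $r$. Fix an outcome in this event.

For $t\in\{0,\dots,M\}$, let $d(t)$ be the largest $d\in\{0,\dots,\lceil B\rceil\}$ with $Q_{a_0+t}-Q_{a_0+t+d}\le r$. The choice $(a_0+t_i,\ a_0+t_i+d(t_i))_{i\le k}$ cannot be forbidden, so

$$\sum_{i\le k}t_i\le M\quad\Longrightarrow\quad\sum_{i\le k}d(t_i)<B.\tag{6}$$

In particular $d(t)<B$ for every $t$. The maximality of $d(t)$ then gives

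$$Q_{a_0+t}-Q_{a_0+t+d(t)+1}>r.\tag{7}$$

Define $w(u)=1+\max\{d(t):t\le uM\}$ for $u\in[0,1]$. By (6), the function $w/(B+k)$ satisfies the hypothesis of Lemma A.2. Hence $\int_0^1du/w(u)\ge C_k/(B+k)$.

Start at $t=0$, and repeatedly jump from $t$ to $t+d(t)+1$ until reaching or passing $M$. Let $J$ be the number of jumps. After rescaling by $1/M$, a jump from $t$ covers an interval of length $(d(t)+1)/M$, and $w\ge d(t)+1$ on the part of that interval inside $[0,1]$. So each jump accounts for at most $1/M$ of the integral, and $J\ge MC_k/(B+k)$.

By (7), every jump lowers the quantile by more than $r$. Quantiles are nonnegative, so

$$Q_{a_0}\ge Jr\ge\frac{rMC_k}{B+k}=(C_k-o(1))\frac L\epsilon.$$

This holds with probability $1-o(1)$, and $a_0\to\infty$. Inequality (5) completes the proof. □

## B Omitted proofs from Section 4 about general LPs

Throughout, $\boldsymbol v\in\{-1,0,1\}^m$ has exactly $k$ nonzero entries. If $F$ is a product density, the other $m-k$ coordinates integrate out of $\beta(F,\boldsymbol v)$. For product densities we may therefore compute $\beta$ in $\mathbb R^k$.

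*Proof of Proposition 4.2(a).* We build an unbounded one-dimensional density, and then cut off its product in two ways.

*The base density.* Set

$$\lambda=10L,\qquad\sigma=4\lambda,\qquad\rho=\max\{1,L/k\},\qquad W=70\sqrt{kL}.$$

Let $U$ and $Y$ be independent, with densities $f_U(u)\propto(1-u^2/W^2)_+^4$ and $f_Y(y)\propto\exp(-\rho e^{|y|/\sigma})$. Let $f$ be the density of $U+Y$. It is positive, even, bounded and Lipschitz.

The variable $G=\rho e^{|Y|/\sigma}$ has density proportional to $e^{-g}/g$ on $[\rho,\infty)$. Since $1/g$ is decreasing, $\Pr[G>\rho+t]\le e^{-t}$ for $t\ge0$. Consequently,

$$\Pr[|U+Y|>R_t]\le e^{-t},\qquad\text{where }R_t=W+\sigma\ln(1+t/\rho).\tag{8}$$

Let $h=(f'/f)(U+Y)$. Because $f'=f_U'*f_Y=f_U*f_Y'$, the variable $h$ is the conditional expectation, given $U+Y$, of both $(f_U'/f_U)(U)$ and $(f_Y'/f_Y)(Y)$. This is the classical identity used in [2]. The first of these two scores has fourth moment

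$$\frac{315}{256}\cdot\frac{8^4}{W^4}\int_{-1}^1u^4\,du=\frac{2016}{W^4},$$

and the second has absolute value $G/\sigma$. Jensen's inequality gives

$$\mathbb Eh^4\le(7/W)^4,\qquad\mathbb Ee^{2\lambda|h|}\le\mathbb Ee^{G/2}\le2e^{\rho/2}.$$

We claim that $\mathbb E\cosh(\lambda h)\le e^{L/k}$. If $k\le L$, the left side is at most $\sqrt2e^{\rho/4}\le e^\rho=e^{L/k}$. If $k>L$, then $\rho=1$. Using $\cosh y\le1+\frac12y^2e^{|y|}$ and Cauchy–Schwarz,

$$\mathbb E\cosh(\lambda h)\le1+\frac{\lambda^2}2\cdot\frac{49}{W^2}\cdot(2\sqrt e)^{1/2}\le1+\frac Lk.$$

Let $F_0$ be a product of copies of $f$, and let $S=\partial_{\boldsymbol v}\ln F_0$. Under $F_0$, the variable $S$ is a sum of $k$ independent copies of the symmetric variable $h$, so $\mathbb Ee^{\pm\lambda S}\le e^L$. Since $y_+\le e^{\lambda y}/\lambda$,

$$\mathbb E\left(|S|-\tfrac12\right)_+\le\frac2\lambda e^{L-\lambda/2}\le e^{-4L}.$$

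Now let $\psi$ be a Lipschitz cutoff with values in $[0,1]$, and let $F=F_0\psi/\mathbb E\psi$, with expectations taken under $F_0$. The product rule gives

$$\beta(F,\boldsymbol v)\le\frac{e^{-4L}+\mathbb E\left(|\partial_{\boldsymbol v}\psi|-\psi/2\right)_+}{\mathbb E\psi}.\tag{9}$$

*Case 1: $\ln(m/k)\ge L$.* Let $t=2L+\ln k$ and

$$\psi(\boldsymbol x)=\prod_i\min\{1,(R_t+1-|x_i|)_+\}.$$

Then $F$ is a product density, so we apply (9) in $\mathbb R^k$. By (8), $\mathbb E|\partial_{\boldsymbol v}\psi|\le ke^{-t}=e^{-2L}$ and $\mathbb E\psi\ge1-e^{-2L}$. Thus

$$\beta(F,\boldsymbol v)\le\frac{e^{-4L}+e^{-2L}}{1-e^{-2L}}\le e^{-L}.$$

Since $1+t/\rho\le1+2k+k\ln k\le(1+k)^2$, the radius is $R=R_t+1=O(\sqrt{kL}+L\ln(2+k))=O(T)$.

*Case 2: $\ln(m/k)<L$.* Here the cutoff couples the coordinates through the $\ell_\infty$ norm, as the noise in [14] does. Let $t=\ln(1+m/L)$ and

$$\psi(\boldsymbol x)=\left(e^{-(\|\boldsymbol x\|_\infty-R_t)_+/2}-e^{-3L}\right)_+.$$

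Since $\|\boldsymbol v\|_\infty=1$, we have $|\partial_{\boldsymbol v}\psi|\le(\psi+e^{-3L})/2$ almost everywhere. By (8),

$$\mathbb E\psi\ge(1-e^{-3L})\Big(\frac m{m+L}\Big)^m\ge(1-e^{-3L})e^{-L}.$$

So (9) gives

$$\beta(F,\boldsymbol v)\le\frac{e^{-3L}+e^{-2L}/2}{1-e^{-3L}}\le e^{-L}.$$

The radius is $R=R_t+6L$. We have $t\le\ln(m/k)+k/L$ and $1/\rho=\min\{1,k/L\}$. Therefore

$$\ln(1+t/\rho)\le\ln\Big(1+\frac kL\ln\frac mk\Big)+\ln\Big(1+\frac kL\Big)\le\frac TL,$$

and again $R=O(T)$. □

*Proof of Proposition 4.2(b).* Set

$$\Lambda=L+\sqrt L,\qquad\zeta=1-e^{-\sqrt L},\qquad\sigma=\frac{\Lambda(k+\theta)}{\zeta\theta},\qquad\varphi(u)=\frac\Lambda\theta\left(e^{u/\sigma}-1\right).$$

Then

$$\varphi'=\zeta\,\frac{1+\theta\varphi/\Lambda}{k+\theta}.\tag{10}$$

Define the Lipschitz density

$$f(u)=\frac1Z\left(e^{-\varphi(|u|)}-e^{-\Lambda-\sqrt L}\right)_+,$$

where $Z$ normalizes it. Its support is $[-R,R]$, with

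$$R=\sigma\ln\Big(1+\theta\,\frac{\Lambda+\sqrt L}\Lambda\Big)=\left(\Big(1+\frac k\theta\Big)\ln(1+\theta)+o(1)\right)L.$$

On $[0,R]$ we have $\varphi\le2\Lambda$, so $\varphi'\le2$ by (10). Hence $\varphi\le2$ on $[0,1]$ and $Z\ge1/4$ for large $L$.

Let $F(\boldsymbol x)=\prod_{i\le k}f(x_i)$, and split $[-R,R]^k$ into two regions.

If $\sum_i\varphi(|x_i|)\le\Lambda$, then $Zf(x_i)\ge\zeta e^{-\varphi(|x_i|)}$ for every $i$. By (10),

$$\frac{|\partial_{\boldsymbol v}F|}F\le\sum_{i\le k}\frac{\varphi'(|x_i|)}\zeta\le\frac{k+\theta}{k+\theta}=1.$$

This region contributes nothing to $\beta(F,\boldsymbol v)$.

If $\sum_i\varphi(|x_i|)>\Lambda$, then $|\partial_{\boldsymbol v}F|\le2kZ^{-k}e^{-\Lambda}$. This region has volume at most $(2R)^k$. Since $k$ is fixed and $R=O(L)$, for large $L$ we obtain

$$\beta(F,\boldsymbol v)\le2k(8R)^ke^{-L-\sqrt L}\le e^{-L}.$$

Finally, (10) gives $\varphi(u)\ge\zeta u/(k+\theta)$, so

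$$\Pr\left[|X_1|>\sqrt L\right]\le8R\,e^{-\zeta\sqrt L/(k+\theta)}=o(1).$$

Together with $|X_1|\le R=O(L)$, this shows that $(\mathbb E|X_1|^p)^{1/p}=o(L)$. □
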